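\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Graph}{\operatorname{Graph}}

\begin{document}

\title{Lagrange Processes, Linear Multipliers and Biorthogonal Systems in Convex Vector Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garc\'ia-Casta\~no and Melguizo Padial introduced the Lagrange process of a convex vector program as a set-valued substitute for the classical operator multiplier. We determine when this process certifies a minimal point that no continuous linear operator can certify. This happens for some program with a given Banach constraint space, or with a given Banach objective space, if and only if that space has an uncountable biorthogonal system. In all other spaces a positive operator of rank at most one suffices. Consequently, whether the phenomenon occurs in every nonseparable Banach space cannot be decided in ZFC. We also show that linear multipliers always preserve Benson proper minimality if and only if the constraint space is finite-dimensional.
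\end{abstract}

\noindent\textbf{AMS classification:} 90C29, 90C48, 46B26, 46B40, 03E35

\section{Introduction and Main Results}

The traditional Lagrange multiplier of a vector program is a continuous linear operator from the constraint space into the objective space. Under the Slater condition, such an operator exists at every point that minimizes a strictly positive functional on the set of feasible values. For the proper minimal points of Borwein \cite{Borwein} and Benson \cite{Benson}, the operator multiplier theorems known to us are reduced to this case. The reduction usually rests on a compactness assumption on the order cone; see, for example, \cite{ChenRong,Li} and the study of linear scalarization in \cite{DauerGallagher}.

In \cite{GM1}, Garc\'ia-Casta\~no and Melguizo Padial attached to each feasible value $y_0$ a canonical closed convex process, the Lagrange process $L_{y_0}$. They gave several conditions under which it is a Lagrange multiplier. In \cite{GM2} they identified it with a contingent derivative of the perturbation map, and they showed that other, non-canonical, processes are multipliers at all minimal points. Nonconvex programs are treated in \cite{GM3}.

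Each of the sufficient conditions in \cite[Theorem 1.1]{GM1} forces the minimal point $y_0$ to minimize a strictly positive functional. In those cases an operator would also have served. This suggests the following question: \emph{if the Lagrange process is a multiplier at $y_0$, must some continuous linear operator be a multiplier at $y_0$ too?} We allow any operator, not necessarily positive and not necessarily a selection of $L_{y_0}$.

The next theorem collects our answers. By a \emph{program} we mean a convex vector program
\[
\text{Min } f(x)\ \text{ such that }\ x\in\Omega,\quad g(x)\le 0, \tag*{$(P(0))$}
\]
with $f:\Omega\to Y$ and $g:\Omega\to Z$, that satisfies the Slater condition. The spaces $Y$ and $Z$ are normed, the order cones $Y_+$ and $Z_+$ have non-empty interior, and $Y_+$ is pointed. The remaining terminology is fixed in Section \ref{S2}.

\begin{theorem}\label{Main}
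Let $E\neq\{0\}$ be a Banach space. The following are equivalent.
\begin{itemize}
\item[(a)] $E$ has no uncountable biorthogonal system.
\item[(b)] For every program with constraint space $Z=E$, and every $y_0=f(x_0)$ at which $L_{y_0}$ is a Lagrange multiplier, some continuous linear operator $T:Z\to Y$ is a Lagrange multiplier at $y_0$.
\item[(c)] The same holds for every program with objective space $Y=E$.
\end{itemize}
Furthermore:
\begin{itemize}
\item[(i)] If (a) holds, then in (b) and (c) one can take $T=z^*(\cdot)\,e$, where $e\in\Int Y_+$ is prescribed, $z^*\in Z^*$ is positive, and $z^*(g(x_0))=0$.
\item[(ii)] In (b), one can always require $y_0$ to be a Benson minimal point of $f+T\circ g$ on $\Omega$ if and only if $E$ is finite-dimensional.
\item[(iii)] Every separable $E$ satisfies (b) and (c). The converse is true under Martin's Maximum and false under the Continuum Hypothesis.
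\end{itemize}
\end{theorem}

We will see that $L_{y_0}$ is a multiplier exactly at the Benson minimal points. Thus Theorem \ref{Main} contains an operator multiplier rule at these points for every separable constraint space. It needs no compactness, base or closedness assumption on $Y_+$, and it applies to programs for which strictly positive scalarization is impossible (Remark \ref{RemScal}). In the other direction, (b) fails for $\ell^\infty$ and $L^\infty[0,1]$ with their usual orders. For constraints in these spaces the Lagrange process is strictly stronger than all linear multipliers taken together.

Theorem \ref{Main} is proved in pieces. The implications (a)$\Rightarrow$(b) and (a)$\Rightarrow$(c), statement (i), and the sufficiency in (ii) are Theorem \ref{Existence}. The implications (c)$\Rightarrow$(a) and (b)$\Rightarrow$(a) follow from Theorems \ref{Objective} and \ref{Constraint}. The necessity in (ii) is Theorem \ref{Loss}, and (iii) is Corollary \ref{Independence}.

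Section \ref{S2} contains the notation and the results that we quote. In Section \ref{S3} we locate the points at which the Lagrange process is a multiplier. Section \ref{S4} constructs linear multipliers, and Section \ref{S5} constructs the programs that show the limits of that construction. Section \ref{S6} carries the results over to set-valued programs.

\section{Preliminaries and Notations}\label{S2}

All spaces are real, and an operator is a continuous linear map. As in \cite{GM1}, cones are convex, contain $0$, and need not be closed. For a cone $P$ in a normed space $E$ we put $P^*:=\{\varphi\in E^*:\varphi\ge0\text{ on }P\}$. The set $P\setminus(-P)$ is stable under addition of elements of $P$, and it contains $\Int P$ when $P\ne E$. A cone $P\neq\{0\}$ has a bounded base if and only if some $\varphi_0\in E^*$ satisfies $\varphi_0\ge\|\cdot\|$ on $P$. Every normed space $E\ne\{0\}$ has a closed cone with non-empty interior and a bounded base, namely $\{x:\varphi_0(x)\ge\|x\|\}$ with $\|\varphi_0\|=2$.

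Throughout, $X$, $Y\neq\{0\}$ and $Z$ are normed spaces, and $Y_+$, $Z_+$ are as in the introduction. The set $\Omega\subset X$ is convex, $f$ is $Y_+$-convex, $g$ is $Z_+$-convex, and $-g(x_1)\in\Int Z_+$ for some $x_1\in\Omega$. We write $W(0):=\{f(x):x\in\Omega,\ g(x)\le0\}$. We fix a feasible point $x_0$, its value $y_0:=f(x_0)$, and a vector $e\in\Int Y_+$.

A point $y_0$ of a set $M\subset Y$ is called
\begin{itemize}
\item \emph{minimal} if $(M-y_0)\cap(-Y_+)=\{0\}$;
\item \emph{Benson minimal} if $\overline{\cone}(M+Y_+-y_0)\cap(-Y_+)=\{0\}$;
\item \emph{positive minimal} if it minimizes on $M$ some $y^*\in Y^*$ that is strictly positive on $Y_+\setminus\{0\}$.
\end{itemize}
Each of these properties implies the preceding one. For $(P(0))$ they refer to $M=W(0)$.

A closed convex process is a map $L:Z\rightrightarrows Y$ whose graph is a closed cone. Operators are particular cases. Such an $L$ defines the program
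\[
\text{Min } f(x)+L(g(x))\ \text{ such that }\ x\in\Omega, \tag*{$(D_L)$}
\]
whose set of values is $M_L:=\bigcup_{x\in\Omega}\bigl(f(x)+L(g(x))\bigr)$. Following \cite[Definition 3.9]{GM1}, $L$ is a \emph{Lagrange multiplier} at $y_0$ if $y_0$ is a minimal point of $M_L$.

A \emph{biorthogonal system} in $E$ is a family $(v_\gamma,v_\gamma^*)_{\gamma\in\Gamma}$ in $E\times E^*$ such that $v_\gamma^*(v_\delta)$ equals $1$ if $\gamma=\delta$ and $0$ otherwise. After rescaling so that $\|v_\gamma^*\|=1$, the vectors $v_\gamma$ are $1$-separated. Hence separable spaces have no uncountable biorthogonal system. We denote by $\chi_\gamma$ the indicator function of $\{\gamma\}$ and by $\mathbf 1$ the constant function $1$.

Besides standard functional analysis, we use the following results.
\begin{itemize}
\item[(F1)] If a subspace $H$ of $E$ meets the interior of a cone $P$, then every linear functional on $H$ that is nonnegative on $H\cap P$ extends to an element of $P^*$ \cite[V.5.4]{Schaefer}.
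\item[(F2)] Every operator from $\ell^\infty(\Gamma)$ into a Banach space that contains no copy of $\ell^\infty$ is weakly compact \cite{Ros70}. The square of a weakly compact operator on $\ell^\infty(\Gamma)$ is compact \cite[VI.7]{DS}. The space $\ell^\infty$ has a nonseparable Hilbert quotient \cite{Ros69}.
\item[(F3)] If a Banach space has no complemented copy of $\ell^1$, then every operator from it into $\ell^1(\Gamma)$ is compact. This applies to reflexive spaces and to all spaces $C(S)$ with $S$ compact. See \cite[Chapters V and VII]{Diestel}.
\item[(F4)] Under the Continuum Hypothesis there is a nonseparable Banach space with no uncountable biorthogonal system (Kunen; see \cite{Negrepontis}). Under Martin's Maximum every nonseparable Banach space has such a system (Todorcevic \cite{Todorcevic}).
\end{itemize}

\section{The Lagrange Process as a Multiplier}\label{S3}

Consider the sets
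\[
C:=\{(g(x),f(x)-y_0):x\in\Omega\}+Z_+\times Y_+,\qquad K:=\overline{\cone}\,C,
\]
and $K_0:=\{y\in Y:(0,y)\in K\}$. The set $C$ is convex, and it contains $(g(x_0),0)$ and $Z_+\times Y_+$. By \cite[Lemmas 3.3 and 3.6, Definition 3.7]{GM1} and the bipolar theorem, the Lagrange process is given by
\begin{equation}\label{graph}
\Graph(L_{y_0})=\{(z,y)\in Z\times Y:(-z,y)\in K\};
\end{equation}
see also \cite[Theorem 5.5]{GM2}. The reader may take \eqref{graph} as the definition.

\begin{lemma}\label{Slice}
We have $(0,e)\in\Int K$ and $K_0=\overline{\cone}(W(0)+Y_+-y_0)$.
\end{lemma}

\begin{proof}
Put $w:=f(x_1)-y_0+e$. The Slater condition gives $(0,w)\in\Int C$. For large $t>0$ we have $te-w\in Y_+$, so $(0,te)\in\Int C$. Hence $(0,e)$ is an interior point of $\cone C$.

It follows that $(0,y+\varepsilon e)\in\cone C$ for all $y\in K_0$ and $\varepsilon>0$. This means that $y+\varepsilon e\in\cone(W(0)+Y_+-y_0)$. Letting $\varepsilon\to0$ gives one inclusion, and the other is clear.
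\end{proof}

\begin{proposition}\label{BensonProp}
The set of values of $(D_{L_{y_0}})$ is $y_0+K_0$. Consequently, the following are equivalent.
\begin{itemize}
\item[(i)] $L_{y_0}$ is a Lagrange multiplier at $y_0$.
\item[(ii)] $K_0\cap(-Y_+)=\{0\}$.
\item[(iii)] $y_0$ is a Benson minimal point of $(P(0))$.
\item[(iv)] $y_0$ is a Benson minimal point of $(D_{L_{y_0}})$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $y\in L_{y_0}(g(x))$. Adding the elements $(-g(x),y)$ and $(g(x),f(x)-y_0)$ of $K$, we get $f(x)+y-y_0\in K_0$. Conversely, let $y\in K_0$. Then $(-g(x_0),y)\in K$ because $-g(x_0)\in Z_+$. So $y_0+y\in f(x_0)+L_{y_0}(g(x_0))$.

The equivalences now follow from Lemma \ref{Slice}, since $K_0$ is a closed cone containing $Y_+$.
\end{proof}

At minimal points that do not satisfy these conditions, linear multipliers can be missing even in the plane.

\begin{example}
Let $\Omega=Y=\R^2$, $Y_+=\R^2_+$, $Z=\R$, $Z_+=\R_+$, and
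\[
f(s,r)=\bigl(s,\max\{s^2-r,0\}^2\bigr),\qquad g(s,r)=r.
\]
The only feasible point with $f(s,r)\le0$ is the origin, so $y_0=0$ is minimal. Let $Tr=(t_1r,t_2r)$. If $t_2\le0$, take $r=s^2$; then $f+T\circ g$ has the value $(s+t_1s^2,t_2s^2)$. If $t_2>0$, take $r=-s^2$; the value is $(s-t_1s^2,4s^4-t_2s^2)$. For $s<0$ close to $0$, the value lies in $-Y_+\setminus\{0\}$ in both cases. Hence no operator is a multiplier at $y_0$.
\end{example}

\section{Existence of Linear Multipliers}\label{S4}

We need two auxiliary facts on spaces without uncountable biorthogonal systems. For separable spaces the first one goes back to Krein and Rutman \cite{KR}. Its proof below is a variant of a recursion of Lazar \cite[Theorem 1]{Lazar}. The relation between biorthogonal systems and weak$^*$ separability on which it rests is known; see \cite{FG} and \cite[Chapter 4]{HMVZ}.

\begin{lemma}\label{Strict}
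Let $E$ be a normed space with no uncountable biorthogonal system, and let $P\subset E$ be a closed cone. Then some $\varphi\in P^*$ is strictly positive on $P\setminus(-P)$.
\end{lemma}

\begin{proof}
For $D\subset E^*$, let $[D]$ be its weak$^*$ closed linear span. Let $V$ be the union of the spaces $[D]$ over all countable $D\subset P^*$. Then $V$ is a linear subspace, and $[D]\subset V$ for every countable $D\subset V$.

We claim that $V=[D]$ for some countable $D\subset P^*$. Suppose not. Then $[D]\ne V$ for every countable $D\subset V$. We construct a biorthogonal system $(v_\alpha,\varphi_\alpha)_{\alpha<\omega_1}$ in $E\times V$ by recursion.

Assume that it has been defined for $\alpha<\beta$. Let $\rho:E^*\to\R^\beta$ be the map $\rho(\varphi):=(\varphi(v_\alpha))_{\alpha<\beta}$, and let $V_1:=\{\varphi\in V:\|\varphi\|\le1\}$. Since $\R^\beta$ is separable and metrizable, there is a countable $D\subset V_1$ such that $\rho(D)$ is dense in $\rho(V_1)$. Choose
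\[
\psi\in V_1\setminus\bigl[D\cup\{\varphi_\alpha:\alpha<\beta\}\bigr].
\]
The weak$^*$ closure of $D$ is compact, so it contains some $\psi'$ with $\rho(\psi')=\rho(\psi)$. The functional $\varphi_\beta:=\psi-\psi'$ belongs to $V$, vanishes at every $v_\alpha$ with $\alpha<\beta$, and lies outside $[\{\varphi_\alpha:\alpha<\beta\}]$. The Hahn--Banach theorem gives $v_\beta\in E$ with $\varphi_\beta(v_\beta)=1$ and $\varphi_\alpha(v_\beta)=0$ for $\alpha<\beta$. This completes the recursion, and the resulting system contradicts the hypothesis.

Thus $V=[\{d_n:n\ge1\}]$ with $d_n\in P^*$. Put $\varphi:=\sum_n2^{-n}d_n/(1+\|d_n\|)$. If $x\in P$ and $\varphi(x)=0$, then all the $d_n$ vanish at $x$. Hence every element of $P^*\subset V$ vanishes at $x$, and $-x\in P$ because $P$ is closed.
\end{proof}

\begin{lemma}\label{Product}
If $E$ has no uncountable biorthogonal system, then neither has $E\times\R$.
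\end{lemma}

\begin{proof}
Let $(v_\gamma,v_\gamma^*)$ be a biorthogonal system in $E\times\R$, and let $\pi$ be the last coordinate. If $\pi$ vanishes at all the $v_\gamma$, we have a system in $E$. If $\pi(v_\delta)\neq0$, then the vectors $v_\gamma-\frac{\pi(v_\gamma)}{\pi(v_\delta)}v_\delta$, $\gamma\ne\delta$, lie in $E$ and are biorthogonal to the corresponding $v_\gamma^*$. In either case the system is countable.
\end{proof}

The usual construction of a multiplier first scalarizes the objective. When only $Z$ is assumed to be small, we work instead with the section of $K$ by $Z\times\R e$.

\begin{theorem}\label{Existence}
Suppose that $L_{y_0}$ is a Lagrange multiplier at $y_0$, and that $Y$ or $Z$ has no uncountable biorthogonal system. Then there is $z^*\in Z_+^*$ with $z^*(g(x_0))=0$ such that $T:=z^*(\cdot)\,e$ is a Lagrange multiplier at $y_0$. Moreover, $z^*$ can be chosen so that $y_0$ is
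\begin{itemize}
\item[(i)] a positive minimal point of $(D_T)$, if $Y$ has no uncountable biorthogonal system;
\item[(ii)] a Benson minimal point of $(D_T)$, if $Z$ is finite-dimensional.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we will find $z^*\in Z^*$ such that $z^*(z)\ge0$ whenever $(z,0)\in K$. Such a functional is positive. It vanishes at $g(x_0)$, because $(\pm g(x_0),0)\in K$. Therefore
\begin{equation}\label{KT}
0\in M_T+Y_+-y_0\subset K_T:=\{y+Tz:(z,y)\in K\},\qquad y_0\in M_T,
\end{equation}
and $K_T$ is a cone. Recall that $K_0\cap(-Y_+)=\{0\}$ by Proposition \ref{BensonProp}.

Assume first that $Y$ has no uncountable biorthogonal system. Since $Y_+\setminus\{0\}\subset K_0\setminus(-K_0)$, Lemma \ref{Strict} gives $y^*\in K_0^*$ that is strictly positive on $Y_+\setminus\{0\}$. We normalize it by $y^*(e)=1$. By Lemma \ref{Slice} and (F1), there is $z^*\in Z^*$ with $z^*(z)+y^*(y)\ge0$ for all $(z,y)\in K$. Then $y^*\ge0$ on $K_T$, which proves (i).

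Assume now that $Z$ has no uncountable biorthogonal system. Consider the closed cone
\[
Q:=\{(z,t)\in Z\times\R:(z,te)\in K\}.
\]
We have $(0,1)\in Q\setminus(-Q)$. By Lemmas \ref{Strict} and \ref{Product}, there is $z^*\in Z^*$ such that the functional $(z,t)\mapsto z^*(z)+t$ is nonnegative on $Q$ and strictly positive on $Q\setminus(-Q)$. This functional vanishes at $(z,-z^*(z))$. Hence
\begin{equation}\label{sym}
(z,-Tz)\in K\quad\Longrightarrow\quad(-z,Tz)\in K.
\end{equation}
Let $k\in Y_+$ satisfy $-k\in K_T$, so that $(z,-Tz-k)\in K$ for some $z$. Adding $(0,k)$ gives $(z,-Tz)\in K$. By \eqref{sym},
\[
(0,-k)=(z,-Tz-k)+(-z,Tz)\in K,
\]
and so $k=0$. Thus $K_T\cap(-Y_+)=\{0\}$, and $T$ is a Lagrange multiplier by \eqref{KT}.

For (ii), it suffices to show that $K_T$ is closed when $\dim Z<\infty$. By \eqref{sym}, $N:=\{z:(z,-Tz)\in K\}$ is a linear subspace. Let $N'$ be a complement of $N$ in $Z$. Suppose that $(z_n,y_n)\in K$ and $y_n+Tz_n\to w$. Adding to $(z_n,y_n)$ an element $(z,-Tz)$ with $z\in N$ does not change $y_n+Tz_n$, so we may assume that $z_n\in N'$.

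If $(z_n)$ were unbounded, a subsequence of $(z_n,y_n)/\|z_n\|$ would converge to a point $(z,-Tz)\in K$ with $z\in N'$ and $\|z\|=1$. This contradicts $N\cap N'=\{0\}$. Hence a subsequence of $(z_n,y_n)$ converges to some $(z,w-Tz)\in K$, and $w\in K_T$.
\end{proof}

\section{Limits of Linear Multipliers}\label{S5}

All the programs in this section have linear data and come from one scheme.

\begin{lemma}\label{Test}
Let $P$ be a closed cone in a normed space $U$. Let $A:Z\to U$ and $B:Y\to U$ be operators such that
\begin{equation}\label{data}
A(Z_+)\subset P,\qquad B(Y_+\setminus\{0\})\subset P\setminus(-P),\qquad B(Y)\cap\Int P\ne\emptyset.
\end{equation}
Put $X:=Z\times Y$, $\Omega:=\{(z,y):Az+By\in P\}$, $f(z,y):=y$, $g(z,y):=z$, and $x_0:=(0,0)$. Then the Slater condition holds, and $L_{y_0}$ is a Lagrange multiplier at $y_0=0$. For every operator $T:Z\to Y$,
\begin{equation}\label{MT}
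M_T=\{w\in Y:Bw+(A-BT)z\in P\text{ for some }z\in Z\}.
\end{equation}
In particular, $T$ is not a Lagrange multiplier at $0$ if the range of $A-BT$ contains $Bk$ for some $k\in Y_+\setminus\{0\}$.
\end{lemma}

\begin{proof}
Take $u\in\Int Z_+$ and $y\in Y$ with $By\in\Int P$. Then $(-u,ty)\in\Omega$ for large $t$, which gives the Slater condition. The set $\Omega$ is a closed cone containing $Z_+\times Y_+$, so $K=C=\Omega$ and $K_0=B^{-1}(P)$. By \eqref{data}, $K_0\cap(-Y_+)=\{0\}$, and Proposition \ref{BensonProp} applies.

The substitution $w=y+Tz$ gives \eqref{MT}. If $(A-BT)z=Bk$, then $-k\in M_T$.
\end{proof}

\subsection{Objective Spaces}

\begin{theorem}\label{Objective}
Let $Y$ be a Banach space with an uncountable biorthogonal system. Then there are an order cone $Y_+$ and a program with $Z=\ell^\infty(\Gamma)$, ordered pointwise, such that $L_{y_0}$ is a Lagrange multiplier at some $y_0$ at which no operator is a Lagrange multiplier.
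\end{theorem}

\begin{proof}
There is a surjective operator $q:Y\to Y_1$ onto a Banach space $Y_1$ that has an uncountable biorthogonal system and contains no copy of $\ell^\infty$. Indeed, if $Y$ contains no copy of $\ell^\infty$, take the identity. Otherwise that copy is complemented, and by (F2) we may take for $Y_1$ a nonseparable Hilbert space.

Fix a biorthogonal system $(v_\gamma,v_\gamma^*)_{\gamma\in\Gamma\cup\{0\}}$ in $Y_1$, with $\Gamma$ uncountable, $0\notin\Gamma$ and $\|v_\gamma^*\|=1$. Let $U=Z=\ell^\infty(\Gamma)$, let $P=Z_+$ be the usual cone, and let $A=I$. Define
\[
By:=\bigl(v_0^*(qy)+v_\gamma^*(qy)\bigr)_{\gamma\in\Gamma},\qquad Y_+:=\{0\}\cup B^{-1}(P\setminus\{0\}).
\]
The range of $B$ contains $\mathbf 1$ and every $\chi_\gamma$. Hence $Y_+$ is a pointed cone with non-empty interior, and \eqref{data} holds.

Let $T:Z\to Y$ be an operator. By (F2), $qT$ is weakly compact. So $R:=BT$ is weakly compact and $R^2$ is compact. Therefore the range of $I-R$ contains the range $H$ of $I-R^2$, which is closed and has finite codimension.

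The subspace $H$ is the common kernel of finitely many functionals $\mu\in Z^*$. Each of them satisfies $\sum_\gamma|\mu(\chi_\gamma)|\le\|\mu\|$, so $\chi_\gamma\in H$ for all but countably many $\gamma$. For such a $\gamma$, write $\chi_\gamma=Bk$. Then $k\in Y_+\setminus\{0\}$, and Lemma \ref{Test} shows that $T$ is not a multiplier.
\end{proof}

\begin{example}
For the Hilbert space $Y=\R\times\ell^2(\Gamma)$, with $\Gamma$ uncountable, the construction gives the closed cone $Y_+=\{(t,a):t+a_\gamma\ge0\text{ for all }\gamma\}$. The program is
\[
\text{Min }(t,a)\ \text{ such that }\ t\mathbf 1+a+z\ge0,\quad z\le0\ \text{ in }\ell^\infty(\Gamma),
\]
where only the second inequality is dualized. Its Lagrange process at $0$ is $L_0(z)=\{(t,a):t\mathbf 1+a\ge z\}$. This process is a multiplier, and no operator is.
\end{example}

\subsection{Constraint Spaces}

An operator of finite rank can confine the range of $I-BT$ to a subspace of finite codimension. So a cone without strictly positive functionals is not enough for our purpose, and we need the following stronger property.

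\begin{definition}
A closed cone $P\subset Z$ is \emph{unavoidable} if $P\setminus(-P)$ meets every closed subspace of finite codimension of $Z$.
\end{definition}

\begin{lemma}\label{Unavoidable}
There is an unavoidable cone $P\supset Z_+$ in each of the following cases.
\begin{itemize}
\item[(i)] $Z$ has an uncountable biorthogonal system and $Z_+$ has a bounded base.
\item[(ii)] $Z=C(S)$ with the usual order, and the compact space $S$ has an uncountable relatively discrete subset.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\mathcal T$ be the tree of finite sequences of countable ordinals, ordered by extension $\preceq$. It has cardinality $\aleph_1$, so there is a biorthogonal system $(v_s,v_s^*)_{s\in\mathcal T}$ in $Z$. Put
\[
\sigma_t:=\sum_{s\preceq t}v_s^*,\qquad P_0:=\{z:\sigma_t(z)\ge0\text{ for all }t\in\mathcal T\},\qquad E_s:=\spn\{v_t:t\succeq s\}.
\]
If $z\in E_\emptyset$ and $\pm z\in P_0$, then all the $\sigma_t$ vanish at $z$. Hence so do all the $v_t^*$, and $z=0$. Also, for every $t$ and every finite set $J$ of immediate successors of $t$,
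\begin{equation}\label{tree}
v_t\in P_0\qquad\text{and}\qquad v_t-\sum_{r\in J}v_r\in P_0 ,
\end{equation}
because a node that extends some $r\in J$ extends $t$ and no other element of $J$.

We show by induction on $n$ that, for every $s\in\mathcal T$, the kernel of every linear map $\theta:E_s\to\R^n$ contains a nonzero element of $P_0$. For $n=0$ take $v_s$. Let $n\ge1$, and suppose that $P_0\cap\ker\theta=\{0\}$.

The cone $\theta(P_0\cap E_s)$ does not contain $-\theta v_s$. Indeed, if $z\in P_0\cap E_s$ and $\theta z=-\theta v_s$, then $z+v_s\in P_0\cap\ker\theta$, and so $-v_s=z\in P_0$, which is false. A cone in $\R^n$ other than $\R^n$ lies in a closed half-space. Hence there is a linear functional $\xi\ne0$ on $\R^n$ such that $\varphi:=\xi\circ\theta$ is nonnegative on $P_0\cap E_s$. By \eqref{tree}, for $t\succeq s$ and $J$ as above,
\[
0\le\sum_{r\in J}\varphi(v_r)\le\varphi(v_t).
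\]
The node $s$ has uncountably many immediate successors, so $\varphi(v_r)=0$ for one of them. The same inequalities then show that $\varphi$ vanishes on $E_r$. Thus $\theta$ maps $E_r$ into the $(n-1)$-dimensional space $\ker\xi$, and the inductive hypothesis gives a contradiction.

Applying this with $s=\emptyset$ to quotient maps, we see that $P_0$ is unavoidable. Now choose $\varphi_0\in Z^*$ with $\varphi_0\ge\|\cdot\|$ on $Z_+$, and put
\[
P:=\{z:\varphi_0(z)\ge\operatorname{dist}(z,P_0)\}.
\]
This is a closed cone containing $Z_+$, and $P\cap\ker\varphi_0=P_0\cap\ker\varphi_0$. If $H$ is closed and has finite codimension, then $H\cap\ker\varphi_0$ contains a point of $P_0\setminus(-P_0)$. This point lies in $P\setminus(-P)$.

(ii) Let $\Delta\subset S$ be uncountable and relatively discrete. Put $P:=\{z:z\ge0\text{ on }\Delta\}$ and $N:=P\cap(-P)$. For $\delta\in\Delta$ choose $z_\delta\in C(S)$ whose restriction to $\Delta$ is $\chi_\delta$.

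If $H$ is closed and has finite codimension, then $H+N$ is the common kernel of finitely many measures carried by $\overline\Delta$. Each such measure $\mu$ satisfies $|\mu(z)|\le\|\mu\|\sup_\Delta|z|$, and hence $\sum_\delta|\mu(z_\delta)|\le\|\mu\|$. So $z_\delta\in H+N$ for some $\delta$. Therefore $H$ meets $z_\delta+N\subset P\setminus(-P)$.
\end{proof}

For a set $\Gamma$, let $Y_\Gamma:=\R\times\ell^1(\Gamma)$ with the norm $|t|+\|a\|_1$. Let $Y_\Gamma^0$ be the subspace in which $a$ has finite support. We order both spaces by
\begin{equation}\label{conel1}
Y_+:=\{(t,a):t\ge\|a^-\|_1\},
\end{equation}
where $a^-$ is the negative part of $a$. This cone is closed, and $(1,0)$ is an interior point. It is pointed and has a bounded base, because the functional $\psi(t,a):=3t+\sum_\gamma a_\gamma$ dominates the norm on it.

\begin{theorem}\label{Constraint}
Let $Z$ be a Banach space ordered as in (i) or (ii) of Lemma \ref{Unavoidable}. Then there is a program with constraint space $Z$ such that $L_{y_0}$ is a Lagrange multiplier at some $y_0$ at which no operator is a Lagrange multiplier. The cone $Y_+$ is closed and has a bounded base. If $Z$ has no complemented copy of $\ell^1$, then $Y$ can be taken complete.
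\end{theorem}

\begin{proof}
Let $P\supset Z_+$ be unavoidable, and let $\Gamma$ be the set of unit vectors in $P\setminus(-P)$. Take $Y=Y_\Gamma$ if $Z$ has no complemented copy of $\ell^1$, and $Y=Y_\Gamma^0$ otherwise. Choose $u\in Z$ such that the closed ball of centre $u$ and radius $2$ lies in $Z_+$. Put $U=Z$, $A=I$, and
\[
B(t,a):=tu+\sum_{v\in\Gamma}a_v\,v .
\]
Let $(t,a)\in Y_+\setminus\{0\}$. If $t>0$, then $tu-\sum_va_v^-v\in\Int P$, and so $B(t,a)\in\Int P$. If $t=0$, then $a\ge0$ and $a_v>0$ for some $v$, so $B(t,a)\in a_vv+P$. In both cases $B(t,a)\in P\setminus(-P)$. Hence \eqref{data} holds.

Every operator $T:Z\to Y$ is compact. For $Y=Y_\Gamma$ this is (F3). For $Y=Y_\Gamma^0$, consider the sets $Z_n$ of those $z$ for which $Tz$ has at most $n$ nonzero coordinates. They are closed and cover $Z$. By Baire's theorem some $Z_n$ has an interior point, and then $Z=Z_{2n}$. Choose $z_0$ such that $Tz_0$ has the largest possible number of nonzero coordinates. For any $z$ and all small $\varepsilon>0$, the support of $T(z_0+\varepsilon z)$ is the union of the supports of $Tz_0$ and $Tz$. So $Tz$ is supported in the support of $Tz_0$, and $T$ has finite rank.

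Consequently the range of $I-BT$ is closed and has finite codimension. Since $P$ is unavoidable, this range contains some $v\in\Gamma$. Now $v=B(0,\chi_v)$ and $(0,\chi_v)\in Y_+\setminus\{0\}$, so Lemma \ref{Test} applies.
\end{proof}

\begin{example}
The spaces $\ell^\infty$ and $L^\infty[0,1]$ are order isometric to spaces $C(S)$ in which $S$ contains a copy of $\beta\mathbb N$. An uncountable almost disjoint family of subsets of $\mathbb N$ gives an uncountable relatively discrete subset of $\beta\mathbb N$. Thus Theorem \ref{Constraint} applies to both spaces with their usual orders, and it produces a Banach objective space.
\end{example}

\begin{remark}
We do not know whether $Y$ can always be taken complete in Theorem \ref{Constraint}. It can if $Z$ is ordered by $P$ itself and only positive operators are admitted as multipliers. Indeed, take $Y=Y_\Gamma$ and let $T(P)\subset Y_+$. The kernel of $\psi\circ T$ contains some $v\in\Gamma$. Then $Tv=0$, so $(I-BT)v=v$, and Lemma \ref{Test} applies again.
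\end{remark}

Since every Banach space $E\neq\{0\}$ can be ordered by a cone with non-empty interior and a bounded base, the equivalences in Theorem \ref{Main} are now proved. Together with (F4) they give the following.

\begin{corollary}\label{Independence}
Under Martin's Maximum, each of the conditions (b) and (c) of Theorem \ref{Main} is equivalent to the separability of $E$. Under the Continuum Hypothesis, some nonseparable Banach space satisfies both. Hence, if Martin's Maximum is consistent, the assertion that (b), or (c), characterizes the separable Banach spaces is independent of ZFC.
\end{corollary}

\subsection{Loss of Proper Minimality}

By Proposition \ref{BensonProp}, the Lagrange process always preserves Benson minimality. We now show that the finite dimension in Theorem \ref{Existence} (ii) cannot be dispensed with, whatever operator is used.

\begin{theorem}\label{Loss}
Let $Z$ be an infinite-dimensional normed space. Suppose that $Z_+$ has a bounded base, or that $Z=C(S)$ with the usual order. Then there is a program with constraint space $Z$ and objective space $Y_\Gamma$, ordered by \eqref{conel1}, that has a Benson minimal point $y_0$ with the following property: for no operator $T$ is $y_0$ a Benson minimal point of $(D_T)$.
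\end{theorem}

\begin{proof}
We first find a biorthogonal system $(z_n,d_n)_{n\ge1}$ such that $(d_n)$ is a bounded sequence in $Z_+^*$ and
\begin{equation}\label{small}
\inf_J\ \frac1{|J|}\max_{\pm}\Bigl\|\sum_{n\in J}\pm z_n\Bigr\|=0,
\end{equation}
where $J$ runs over the non-empty finite sets of indices. In $C(S)$, take disjointly supported functions $z_n$ with $0\le z_n\le1$, and let $d_n$ be the evaluation at a point where $z_n=1$.

In the other case, choose $\varphi_0\ge\|\cdot\|$ on $Z_+$. By Dvoretzky's theorem and Mazur's construction of basic sequences (see \cite{AK}), there are subspaces $E_m\subset\ker\varphi_0$, each $2$-isomorphic to $\ell_2^m$, whose sum is direct with uniformly bounded natural projections. Let $(z_n)$ list the images in the $E_m$ of the unit vector bases, scaled so that the isomorphisms $\ell_2^m\to E_m$ have norm at most $2$ and inverses of norm at most $1$. Then \eqref{small} holds, and the coordinate functionals extend to $\varphi_n\in Z^*$ with $c:=\sup_n\|\varphi_n\|<\infty$. Put $d_n:=c\varphi_0+\varphi_n$.

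Let $\Gamma:=\{\sum_n\lambda_nd_n:\lambda_n\ge0,\ \sum_n\lambda_n=1\}$, an infinite bounded subset of $Z_+^*$. Let $U=\ell^\infty(\Gamma)$ with its usual cone $P$, let $Y=Y_\Gamma$, and define
\[
Az:=(\gamma(z))_{\gamma\in\Gamma},\qquad B(t,a):=t\mathbf 1+a .
\]
The operator $B$ is injective and maps $Y_+$ into $P$, so \eqref{data} holds. By Lemma \ref{Test} and Proposition \ref{BensonProp}, $y_0=0$ is a Benson minimal point.

Let $T:Z\to Y$ be an operator. Regard $Y$ as an $\ell^1$-space with one additional coordinate, so that $\|By\|\le2\|y\|_\infty$. If $\varepsilon$ is a family of independent random signs indexed by the coordinates, then $\|y\|_\infty\le\mathbb E|\langle\varepsilon,y\rangle|$. Therefore
\[
\sum_{n\in J}\|BTz_n\|\le2\,\mathbb E\sum_{n\in J}|\langle\varepsilon,Tz_n\rangle|\le2\|T\|\max_\pm\Bigl\|\sum_{n\in J}\pm z_n\Bigr\|.
\]
By \eqref{small}, there are indices $n_j$, $j\ge1$, with $\|BTz_{n_j}\|\le4^{-j}$. Put
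\[
\gamma_0:=\sum_{j\ge1}2^{-j}d_{n_j}\in\Gamma,\qquad w_j:=(2^{-j},-\chi_{\gamma_0})\in Y .
\]
We have $A(2^jz_{n_j})\ge\chi_{\gamma_0}$ and $BT(2^jz_{n_j})\le2^{-j}\mathbf 1$. Hence
\[
Bw_j+(A-BT)(2^jz_{n_j})\ge0,
\]
and $w_j\in M_T$ by \eqref{MT}. Since $w_j\to-(0,\chi_{\gamma_0})\in-Y_+\setminus\{0\}$, the point $0$ is not Benson minimal for $(D_T)$.
\end{proof}

\begin{remark}\label{RemScal}
Take $Z=C[0,1]$ in Theorem \ref{Loss}. The point $y_0$ is not a positive minimal point of $(P(0))$. Otherwise, the argument for Theorem \ref{Existence} (i) would make it positive minimal, and hence Benson minimal, for some $(D_T)$. Nevertheless, since $Z$ is separable, Theorem \ref{Existence} provides a linear multiplier at $y_0$. Thus that theorem goes beyond the multiplier rules obtained by strictly positive scalarization.
\end{remark}

\section{The Set Optimization Version}\label{S6}

Let $F:\Omega\rightrightarrows Y$ be $Y_+$-convex and $G:\Omega\rightrightarrows Z$ be $Z_+$-convex, both with non-empty values. Assume that $G(x_1)$ meets $-\Int Z_+$ for some $x_1\in\Omega$. As in \cite[Section 6]{GM1}, consider the program
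\[
\text{Min } F(x)\ \text{ such that }\ x\in\Omega,\quad G(x)\cap(-Z_+)\ne\emptyset .
\]
Fix $x_0\in\Omega$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(-Z_+)$. Now $W(0)$ is the union of the sets $F(x)$ over the feasible points $x$, and
\[
M_L:=\bigcup_{x\in\Omega}\bigl(F(x)+L(G(x))\bigr),\qquad C:=\bigcup_{x\in\Omega}(G(x)+Z_+)\times(F(x)-y_0+Y_+).
\]
The Lagrange process is again given by \eqref{graph}, with $K=\overline{\cone}\,C$.

\begin{theorem}
Proposition \ref{BensonProp}, Theorem \ref{Existence} and Theorem \ref{Main} hold for set-valued programs, with $z^*(z_0)=0$ in place of $z^*(g(x_0))=0$.
\end{theorem}

\begin{proof}
The set $C$ is convex and stable under addition of $Z_+\times Y_+$. It contains $(z_0,0)$, and it contains a point whose first coordinate lies in $-\Int Z_+$. The proofs in Sections \ref{S3} and \ref{S4} use only these properties, once $(g(x),f(x))$ is replaced by an arbitrary element of $G(x)\times F(x)$ and $g(x_0)$ by $z_0$. The programs of Section \ref{S5} are particular set-valued programs, so the converse implications also persist.
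\end{proof}

\end{document}
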